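# The Relaxation Gap in the Optimal Control of Hyperbolic Conservation Laws by On/Off-Switching with State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar conservation law with uniformly convex flux and no source term is controlled by an on/off device with at most $n$ off-phases. A tracking-type functional of the terminal state is minimized under a pointwise upper bound, which is assumed not to restrict the state at the device itself. We ask how much is lost in comparison with the relaxed problem, in which infinitely fast switching is allowed. For almost every $C^1$ bound (in the sense of Gaussian null sets) for which the relaxed problem is feasible, we prove that the loss is $Z^2/(2n)+o(1/n)$. Here $Z$ is an explicit weighted integral of the square root of the density of the Lagrange multiplier. If $Z>0$, the same integrand gives the limit distribution of the optimal on-switching times. Without the state constraint, or after Moreau–Yosida regularization with a fixed parameter, the loss is $O(n^{-2})$. The initial data are arbitrary with values in $[0,1]$, and nothing is assumed about the shocks.

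## 1 Introduction

The subject of this paper is the family of optimal control problems

$$\min_{\sigma\in\Sigma_n} J(y(\bar t,\cdot;\sigma))\quad\text{subject to}\quad y(\bar t,\cdot;\sigma)\le\bar y\ \text{ a.e. on }[a,b],\tag{$P_n$}$$

where $J(y):=\int_a^b\psi(y(x),y_d(x))\,dx$ and

$$\Sigma_n:=\{\sigma:\ 0\le\sigma^1_{\rm off}\le\sigma^1_{\rm on}\le\dots\le\sigma^n_{\rm off}\le\sigma^n_{\rm on}\le\bar t\,\}.$$

The state is the entropy solution of the on/off-switching problem (OOSP)

$$\begin{aligned}
&y_t+f(y)_x=0&&\text{on }\mathbb R\text{ in on-phases, on }\mathbb R\setminus\{0\}\text{ in off-phases},\\
&y(0,\cdot)=u_I&&\text{on }\mathbb R,\\
&y(\cdot,0-)=0,\quad y(\cdot,0+)=1&&\text{in the off-phases }(\sigma^i_{\rm off},\sigma^i_{\rm on}).
\end{aligned}$$

Solutions are understood as in [11] and boundary conditions as in [1]. Phases of length zero are ignored.

**Assumption 1.** The flux satisfies $f\in C^2(\mathbb R)$, $\inf f''>0$ and $f(0)=f(1)=0$. The function $u_I:\mathbb R\to[0,1]$ is measurable, $\psi\in C^{1,1}_{\rm loc}(\mathbb R^2)$ and $y_d\in BV([a,b])$.

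**Assumption 2.** We have $\bar y\in C^1([a,b])$. If $0\in[a,b]$, then $\bar y(0)>1$.

Thus $[a,b]$ may contain the device, but the bound is then vacuous at $x=0$, where the off-phases prescribe the value $1$. We fix $d>0$ with $\bar y>1$ on $[a,b]\cap[-d,d]$.

The sensitivity calculus for the OOSP is due to Pfaff and Ulbrich [13]. Schmitt and Ulbrich [17] derived optimality conditions for the state constrained problem and analyzed its Moreau–Yosida regularization. They admit source terms, keep $n$ fixed and assume nondegenerate shocks.

We ask how the optimal value and the optimal controls depend on $n$. Let $V_n(\bar y)$ be the optimal value of $(P_n)$, with $\inf\emptyset=\infty$. The *relaxed problem* $(P_\infty)$ is to minimize $J$, subject to $y\le\bar y$, over the $L^1(a,b)$-closure of all terminal states with any number of off-phases. Its value is denoted by $V_\infty(\bar y)$. This relaxation corresponds to a time-dependent flux limiter, see [6] and, for optimal control without state constraints, [4].

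Rounding of relaxed controls is known to give first order error bounds for ordinary differential equations [16] and for semilinear partial differential equations [9, 10]. State constraints are then in general satisfied only up to the rounding error. For traffic lights, [8] bounds the error in the cumulated flow by a multiple of the cycle length. We are not aware of a result for the OOSP that keeps the state constraint exactly, or that determines the asymptotic size of the gap $V_n-V_\infty$.

### 1.1 Main results

Let $\theta$ be the minimizer of $f$. For $p\in[0,1]\setminus\{\theta\}$, let $p^\dagger\neq p$ be the state with $f(p^\dagger)=f(p)$. Let $y^0$ be the terminal state without off-phases. On the open set

$$\Omega:=\{x\in(a,b):\ 0<\bar y(x)<1,\ xf'(\bar y(x))>0\}$$

we define

$$\bar\tau(x):=\frac{x}{f'(\bar y(x))},\qquad \kappa(x):=\frac{f'(\bar y(x))}{x f''(\bar y(x))}-\bar y'(x),\qquad x^\dagger:=\bar\tau(x)\,f'\big(\bar y(x)^\dagger\big),$$

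and we put $\kappa:=0$ outside $\Omega$. The rarefaction wave released at time $\bar t-\bar\tau(x)$ has the value $\bar y(x)$ at $(\bar t,x)$. There it is steeper than $\bar y$ by $\kappa(x)$. It has the same flux at $x^\dagger$, on the other side of the device.

**Definition 1.** A bound $\bar y$ is *regular* if the following conditions hold.

**(R1)** $V_\infty(\bar y)<\infty$, and there is a nonnegative Radon measure $\mu$ on $[a,b]$ such that for all nonnegative $\omega\in C^1([a,b])$

$$V_\infty(\bar y-\varepsilon\omega)=V_\infty(\bar y)+\varepsilon\int\omega\,d\mu+o(\varepsilon)\qquad(\varepsilon\downarrow0).$$

**(R2)** $\bar y(x)\notin\{0,1,y^0(x)\}$ for almost all $x\in[a,b]$. For almost all $x\in\Omega$ we have $\kappa(x)\ne0$, $x^\dagger\ne a$ and, if $x^\dagger\in[a,b]$, also $\bar y(x^\dagger)\ne\bar y(x)^\dagger$.

We call $\mu$ the Lagrange multiplier of $(P_\infty)$, and we denote the density of its absolutely continuous part by $m$.

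**Theorem 1.1** (Relaxation gap and switching times). *Let Assumptions 1 and 2 hold, let $\bar y$ be regular, and put*

$$Z:=\int_a^b\sqrt{\kappa_+(x)\,m(x)}\,dx .$$

*(a) Problem $(P_n)$ has a global solution for all large $n$, and*

$$\lim_{n\to\infty}n\big(V_n(\bar y)-V_\infty(\bar y)\big)=\tfrac12Z^2 .$$

*(b) Let $Z>0$, and let $\sigma_n$ be feasible for $(P_n)$ with cost $V_n(\bar y)+o(1/n)$. Then for every $\varphi\in C(\mathbb R)$*

$$\lim_{n\to\infty}\frac1n\sum_{i=1}^n\varphi(\sigma^i_{n,\rm on})=\frac1Z\int_\Omega\varphi\big(\bar t-\bar\tau(x)\big)\sqrt{\kappa_+(x)\,m(x)}\,dx .$$

**Theorem 1.2** (Almost every bound is regular). *Let Assumption 1 hold. There is a Borel set $\mathcal N\subset C^1([a,b])$, null for every nondegenerate Gaussian measure on this space, such that every $\bar y\notin\mathcal N$ with $V_\infty(\bar y)<\infty$ is regular.*

Neither convexity of $\psi$ nor uniqueness or smoothness of the relaxed solution is required. The singular part of $\mu$ does not contribute at order $1/n$. Section 5 shows that $Z>0$ on open sets of bounds, and that the regularity hypothesis cannot be omitted.

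**Remark 1.1.** The constant has a simple interpretation. On the active set, an on/off state is a sawtooth below $\bar y$. With $n\rho(x)$ teeth per unit length, its mean distance from $\bar y$ is $\kappa/(2n\rho)$, and this distance has the price $m$. Minimizing $\int\kappa m/(2\rho)$ subject to $\int\rho\le1$ gives $Z^2/2$. This optimization of a density is familiar from polygonal approximation of convex curves [12]. The difficulty here is that every switching acts on both sides of the device, so a modification on one side may change the cost or violate the constraint on the other.

Source terms, and bounds with $0\in[a,b]$ and $\bar y(0)\le1$, are not covered by Theorem 1.1.

## 2 Reformulation of the problem

Assumption 1 is in force from now on, and $\|\cdot\|$ is the maximum norm on $[a,b]$.

### 2.1 Structure of the solution of the OOSP

For $\tau\ge0$ let

$$\Phi(\tau,x):=\max_{0\le p\le1}\big(px-\tau f(p)\big).$$

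Then $\Phi(0,x)=x_+$. For $\tau>0$, the derivative $\Phi_x$ equals $(f')^{-1}(x/\tau)$ cut off at $0$ and $1$, and $\Phi_\tau=-f(\Phi_x)\ge0$.

A *fan* is a function $F=q+\Phi(\tau,\cdot)$ with *age* $\tau\in[0,\bar t]$ and *height* $q\ge0$. The formula for $\Phi_x$ gives the following ordering property.

**(O)** The difference of two fans $F,G$ is monotone on each half-line. If $x\neq0$ and $0<F'(x)<1$, then either of the inequalities $G'(x)\ge F'(x)$, $G'(x)\le F'(x)$ extends to the whole open half-line containing $x$.

Let $u^0$ be the Hopf–Lax solution of $u_t+f(u_x)=0$ with $u^0(0,x)=\int_0^xu_I$. Put $U^0:=u^0(\bar t,\cdot)$, so that $(U^0)'=y^0$. The first part of the next lemma is an instance of the minimum principle in [5], see also [4].

**Lemma 2.1.** *For $\sigma\in\Sigma_n$ we have $y(\bar t,\cdot;\sigma)=W'$, where $W=\min\{U^0,F_1,\dots,F_n\}$ and $F_i$ is a fan of age $\bar t-\sigma^i_{\rm on}$. Conversely, every minimum of $U^0$ and at most $n$ fans arises in this way.*

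*Proof.* We construct inductively the potential $u^i$ of the solution that has only the first $i$ off-phases. Write $r=\sigma^i_{\rm off}$, $s=\sigma^i_{\rm on}$ and $q_i:=u^{i-1}(r,0)$. Put $u^i:=u^{i-1}$ for $t\le r$ and

$$u^i(t,x):=\min\{u^{i-1}(t,x),\ q_i+\Phi((t-s)_+,x)\}\qquad\text{for }t\ge r .$$

The definitions agree at $t=r$, because $0\le u^{i-1}_x\le1$. Since the potentials are nondecreasing in $t$, we have $q_i\ge0$ and $u^i(t,0)=q_i$ on $[r,s]$.

For $r<t<s$, the function $u^i$ solves the Hamilton–Jacobi equation almost everywhere and is semiconcave in $x$ on both half-lines. Hence $u^i_x$ is an entropy solution there. Its flux at $x=0\pm$ vanishes, so its traces lie in $\{0,1\}$. As $f\le0$ on $[0,1]$, both values satisfy the boundary condition of [1] on either side. For $t\ge s$ we use that the Hopf–Lax semigroup commutes with minima and maps $x_+$ to $\Phi$. This proves the first assertion.

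For the converse, discard redundant fans. Order the others by their release times $s_i:=\bar t-\tau_i$, and put $s_0=q_0=0$. The heights are then nondecreasing, since $\Phi_\tau\ge0$.

Suppose that $u^{i-1}$ has been constructed with $u^{i-1}(s_{i-1},0)=q_{i-1}$. Then $u^{i-1}(s_i,0)>q_i$. Otherwise $u^{i-1}(s_i,x)\le q_i+x_+$, and $F_i$ would be redundant. Hence $u^{i-1}(r,0)=q_i$ for some $r\in[s_{i-1},s_i]$, and we take $(r,s_i)$ as the next off-phase. □

Let $\mathcal U_n\subset C([a,b])$ be the set of these functions $W$. Let $\mathcal U_\infty$ be the set of all functions $U=\min\{U^0,\inf_{F\in\mathcal F}F\}$, where $\mathcal F$ is any family of fans. Fans of height at least $|f(\theta)|\bar t$ lie above $U^0$, so we may take $\mathcal F$ compact. We call $U^0$ and the members of $\mathcal F$ the *generators* of $U$. By the Blaschke selection theorem, $\mathcal U_\infty$ is compact. It is the closure of the union of the compact sets $\mathcal U_n$.

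There is a constant $M_0$ such that all generators, and hence all $U\in\mathcal U_\infty$, satisfy

$$0\le U'\le1,\qquad U''\le M_0/|x|\quad\text{on }[a,b]\setminus\{0\}\tag{2.1}$$

in the sense of distributions. We use the following standard consequences at points $x\ne0$.

**(S1)** The one-sided derivatives exist, and $U'(x+)\le U'(x-)$. If $U_n\to U$ in $\mathcal U_\infty$ and $x_n\to x$, then the cluster points of $U_n'(x_n\pm)$ are at most $U'(x-)$ if $x>a$, and at least $U'(x+)$ if $x<b$.

**(S2)** A generator that touches $U$ at an interior point of differentiability has the same derivative there. Passing to one-sided limits, we obtain *one-sided generators* $G^\pm$ at $x$. They satisfy $G^\pm(x)=U(x)$ and $(G^\pm)'(x\pm)=U'(x\pm)$.

By (S1), the map $U\mapsto U'$ is continuous into $L^1(a,b)$. We write $J(U)$ for $J(U')$ and call $U$ *feasible* if $U'\le\bar y$ a.e. Then $V_n(\bar y)$ is the minimum of $J$ over the feasible elements of $\mathcal U_n$, also for $n=\infty$. It is attained whenever it is finite.

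### 2.2 Continuity of the cost functional

Let $\ell:=\max\{|a|,|b|\}$ and $S_j:=\{x\in[a,b]:2^{-j-1}\ell\le|x|\le2^{-j}\ell\}$ for $j\ge0$.

**Lemma 2.2.** *For all $U,W\in\mathcal U_\infty$,*

$$|J(U)-J(W)|\le C\sum_{j\ge0}\min\Big\{2^{-j},\ \sup_{S_j}|U-W|\Big\}.$$

*In particular, $|J(U)-J(W)|\le Ce(1+|\log e|)$ with $e=\|U-W\|$. If $U=W$ on $[a,b]\cap(-r,r)$, then $|J(U)-J(W)|\le C_re$.*

*Proof.* We have $J(U)-J(W)=\int_a^b\chi\,(U-W)'\,dx$, where

$$\chi:=\int_0^1\psi_y\big(W'+s(U'-W'),y_d\big)\,ds .$$

The function $\chi$ is bounded. By (2.1), its variation on each of the at most two intervals of $S_j$ is bounded independently of $j$, $U$ and $W$. On $S_j$ we estimate the integral either directly or after integration by parts. □

### 2.3 Approximation without state constraints

The following estimate is the usual one for approximation by tangents, cf. [15].

**Lemma 2.3.** *Let $U\in\mathcal U_\infty$, let $I\subset[a,b]\setminus\{0\}$ be a compact interval, and let $\nu$ be the mass of the measure $|U''|+(M_0/\min_I|x|)\,dx$ in the interior of $I$. For every $k\in\mathbb N$ there are at most $2k$ generators of $U$ whose minimum is at most $U+|I|\nu/k^2$ on $I$.*

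*Proof.* Divide $I$ into at most $2k$ intervals of length at most $|I|/k$ whose interiors have mass at most $\nu/k$. In each of them choose a generator that touches $U$ at an interior point of differentiability. Then apply (S2) and (2.1). □

**Proposition 2.1.** *There is a constant $C$ with the following property. For all large $n$ and all $U\in\mathcal U_\infty$, some minimum $W$ of $U^0$ and at most $n$ other generators of $U$ satisfies*

$$0\le W-U\le Cn^{-2},\qquad|J(W)-J(U)|\le Cn^{-2}.$$

*Proof.* Let $k$ be large. For all $j$ with $2^{-j}\ge k^{-2}$, apply Lemma 2.3 on the intervals of $S_j$, with $\lceil2^{-j/4}k\rceil$ in place of $k$. This uses $O(k)$ generators in total. Since $\nu\le C$ on each interval, it gives $W-U\le C2^{-j/2}k^{-2}$ on $S_j$. The remaining part of $[a,b]$ lies in $|x|\le\ell k^{-2}$, and there $W-U\le Ck^{-2}$ by Lipschitz continuity. Lemma 2.2 completes the proof. □

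**Remark 2.1.** Without the state constraint, the relaxation gap is therefore $O(n^{-2})$. The proof of Lemma 2.2 also applies to the Moreau–Yosida functional $J(y)+\frac1{2\gamma}\int_a^b(y-\bar y)_+^2\,dx$ of [17], with $\bar y\in C^1([a,b])$. Its relaxation gap is thus at most $C(1+\gamma^{-1})n^{-2}$.

## 3 Regular bounds and the active set

### 3.1 Almost every bound is regular

We use the following result of Borwein and Wang [3, Theorem 9], which improves [2]; see also [7, Theorem 15]. Let a separable Banach space be ordered by a closed convex cone with nonempty interior. Then every monotone real function on it is Gâteaux differentiable outside an Aronszajn null set. Such sets are null for every nondegenerate Gaussian measure [14].

*Proof of Theorem 1.2.* Choose $C_*>\max_{\mathcal U_\infty}J$. The function $\min\{V_\infty,C_*\}$ is nonincreasing on $C^1([a,b])$, and the cone of nonnegative functions has nonempty interior. At a point of differentiability with $V_\infty(\bar y)<\infty$, the truncation is inactive near $\bar y$ on every line through $\bar y$. The derivative is nonpositive on nonnegative functions, so it has the form $-\mu$ with a Radon measure $\mu\ge0$. This is (R1).

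For (R2), let $\bar y$ be distributed according to a nondegenerate Gaussian measure. The conditions in (R2) are Borel in $(x,\bar y)$. By Fubini's theorem it suffices to show that, for almost every fixed $x$, they hold almost surely.

The pair $(\bar y(x),\bar y'(x))$ has a density, which settles the conditions on $\bar y(x)$ and $\kappa(x)$. Given $\bar y(x)=p$, the point $x^\dagger\ne x$ is determined. If it lies in $[a,b]$, then $\bar y(x^\dagger)$ has a conditional density, so it almost surely differs from $p^\dagger$. Finally, $x^\dagger=a$ means $f'(p^\dagger)/f'(p)=a/x$. This is impossible for $a=0$. For $a\ne0$, the corresponding sets of $p$ are disjoint for different $x$, so only countably many have positive measure. □

### 3.2 Structure of the active set

For the rest of Sections 3 and 4, let Assumption 2 hold and let $\bar y$ be regular.

Let $U^*\in\mathcal U_\infty$ be feasible and $y^*:=(U^*)'$. The *active set* $A$ consists of the points of $[a,b]$ that have no neighborhood on which $\bar y-y^*$ is bounded below by a positive constant. It is compact and lies in $|x|>d$. If $U^*$ solves $(P_\infty)$, then

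$$\operatorname{supp}\mu\subset A.\tag{3.1}$$

Indeed, if $\omega\ge0$ is supported outside $A$, then $U^*$ remains feasible for $\bar y-\varepsilon\omega$ with small $\varepsilon$. Hence $\int\omega\,d\mu=0$.

**Lemma 3.1.** *There is a Borel set $A_0\subset A\cap\Omega$ with $|A\setminus A_0|=0$ on which $\bar\tau$ is injective, and whose points $x$ have the following properties.*

*(a) $U^*$ is differentiable at $x$, $y^*(x)=\bar y(x)$, $U^*(x)<U^0(x)$ and $\kappa(x)>0$.*

*(b) A fan $F_x\ge U^*$ of age $\bar\tau(x)\in(0,\bar t)$ and positive height touches $U^*$ at $x$.*

*(c) The only other point of $[a,b]$ at which $F_x$ can touch $U^*$ is $x^\dagger$. If it does, then $F_x'(x^\dagger)<\bar y(x^\dagger)$.*

*Proof.* Remove from $A$ the endpoints $a,b$, the points where $U^*$ or $U^0$ is not differentiable, and the exceptional points in (R2). At a remaining point $x$, the function $y^*$ is continuous, so $y^*(x)=\bar y(x)\ne y^0(x)$.

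By (S2), $U^*(x)<U^0(x)$, and a fan $F_x\ge U^*$ touches $U^*$ at $x$ with slope $\bar y(x)\in(0,1)$. Hence $x\in\Omega$, the age of $F_x$ is $\bar\tau(x)$, and $(F_x'-\bar y)'(x)=\kappa(x)$. If $\kappa(x)<0$, then $F_x'>\bar y\ge y^*$ just to the left of $x$, which contradicts $F_x\ge U^*$. Thus $\kappa(x)>0$.

The function $Q(\tau):=\max_{[a,b]}(U^*-\Phi(\tau,\cdot))$ is Lipschitz, and $F_x$ has height $Q(\bar\tau(x))$. Consider the set consisting of $\bar t$, the points where $Q$ is not differentiable, and the countably many points where $Q=0$ and $Q'\ne0$. It is a null set. Since

$$\bar\tau'=\frac{xf''(\bar y)}{f'(\bar y)^2}\,\kappa,\tag{3.2}$$

its preimage under $\bar\tau$ in $\{\kappa>0\}$ is null as well. We remove this preimage and obtain $A_0$.

Let $x\in A_0$, and let $F_x$ touch $U^*$ at $z\in[a,b]$. Then $\tau\mapsto Q(\tau)+\Phi(\tau,z)$ is minimal at $\bar\tau(x)$, so

$$Q'(\bar\tau(x))=f(F_x'(z)).$$

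The choice $z=x$ shows that $Q'(\bar\tau(x))=f(\bar y(x))\neq0$. Hence the height is positive. For general $z$ we get $F_x'(z)\in\{\bar y(x),\bar y(x)^\dagger\}$, that is, $z\in\{x,x^\dagger\}$. If $z=x^\dagger$, then $z>a$, so $F_x'(z)\le y^*(z-)\le\bar y(z)$. Equality is excluded by (R2).

Finally, let $x,z\in A_0$ with $\bar\tau(x)=\bar\tau(z)$. Then $F_x=F_z$, so $F_x$ touches $U^*$ at $z$ with slope $\bar y(z)$. By (c), $z=x$. □

The identity $f'(p)^2=2\int_\theta^pf'f''$ gives $|x^\dagger|\ge2d_0$ for all $x\in\Omega$, where

$$d_0:=\tfrac d2\Big(\min_{[0,1]}f''\big/\max_{[0,1]}f''\Big)^{1/2}.$$

**Lemma 3.2.** *Let $x_0\in A_0$, $\kappa_0:=\kappa(x_0)$ and $0<\eta<1/4$. There are an arbitrarily small open interval $B\ni x_0$ with $\overline B\subset\{\kappa>0\}\cap\{U^*<U^0\}$ and constants $\delta,C_0>0$ with the following properties. Call $F=q+\Phi(\tau,\cdot)$ close to $F_{x_0}$ if $\tau$ and $q$ differ by at most $\delta$ from the age and height of $F_{x_0}$. Every such $F$ is a fan, and:*

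*(a) On $B$ we have $0<F'<1$ and $|(F'-\bar y)'-\kappa_0|\le\eta\kappa_0$.*

*(b) If $x\in[a,b]\setminus B$ and $F(x)\le U^*(x)+\delta$, then $xx_0<0$, $|x|\ge d_0$ and $F'(x)\le\bar y(x)-\delta$.*

*(c) Let $U\in\mathcal U_\infty$ with $\|U-U^*\|\le\delta$. Let $v\in B$ be such that $\Delta_-:=U'(v-)-F'(v)$ and $\Delta_+:=F'(v)-U'(v+)$ are nonnegative. Then*

$$F-U\ge F(v)-U(v)-C_0\Delta_-\Delta_+\quad\text{on }[a,b].$$

*Proof.* Parts (a) and (b) follow from Lemma 3.1 by continuity and compactness.

For (c), take $B$ and $\delta$ so small that $U<U^0$ on $B$, and that the one-sided derivatives of $U$ on $B$ lie in a fixed compact interval around $\bar y(x_0)$ inside $(0,1)\setminus\{\theta\}$. This is possible by (S1). The one-sided generators $G^\pm$ of $U$ at $v$ are then fans. Their ages $\tau^\pm=v/f'(U'(v\pm))$ are bounded away from zero, enclose $\tau$, and satisfy $|\tau-\tau^\pm|\le C\Delta_\pm$.

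On this range of ages, $\tau\mapsto\Phi(\tau,x)-\Phi(\tau,v)$ has a Lipschitz derivative, uniformly in $x\in[a,b]$. Linear interpolation between $\tau^-$ and $\tau^+$ gives

$$F(x)-F(v)\ge\min\{G^-(x),G^+(x)\}-U(v)-C_0\Delta_-\Delta_+ .$$

Since $G^\pm\ge U$, the assertion follows. □

After $B$, $\delta$ and $C_0$ have been fixed, we call a compact interval $I$ with midpoint $x_0$ *short* if its length is below a threshold that depends on these data and on $x_0$ and $\eta$. We always require that the concentric interval $2I$ of double length lies in $B$, and that $|\bar\tau-\bar\tau(x_0)|<\delta$ on $2I$. Further requirements are stated where they are needed. By Vitali's covering theorem there are finitely many disjoint short intervals $I_j$ with

$$\Big|A\setminus\bigcup\nolimits_jI_j\Big|<\eta.\tag{3.3}$$

The *side* of a point $x\ne0$ is the set $\{v\in[a,b]:vx\ge0\}$.

## 4 Asymptotics of the optimal value

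### 4.1 Upper bound

We first show that a relaxed state with a sufficient margin can be rounded to a feasible on/off state at negligible cost.

**Proposition 4.1.** *Let $\omega\in C^1([a,b])$ be positive with $\int_a^b\kappa_+/(2\omega)\,dx<1$. Then*

$$V_n(\bar y)\le V_\infty(\bar y-\omega/n)+o(1/n).$$

*Proof.* Let $U=U_n$ solve the relaxed problem with bound $\bar y-\omega/n$. By (R1), it exists for large $n$. It suffices to prove the estimate along subsequences for which $U_n$ converges. The limit $U^*$ is feasible.

Fix a small $\eta>0$. In Lemma 3.2, choose each $B$ so small that $\kappa_0/\min_{\overline B}\omega\le(1+\eta)\kappa/\omega$ on $B$. Take intervals $I_j$ as in (3.3). Throughout, $n$ is large.

*Step 1: Grid fans.* Let $I$ be one of the $I_j$, with midpoint $x_0$. Put $w:=\min_{\overline B}\omega/n$ and $h:=w/\kappa_0$. Take an equidistant grid of mesh size $(2-3\eta)h$ that starts at the left end of $I$ and stops at the first point beyond its right end.

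For a grid point $\xi$, let $\hat F_\xi$ be the lowest function $q+\Phi(\bar\tau(\xi),\cdot)$ that is at least $U$ on the side of $x_0$. For short $I$ and large $n$ it is close to $F_{x_0}$. By Lemma 3.2(b), it touches $U$ at a point $z_\xi\in B$.

Let $x\in I$, and let $\xi$ be the first grid point with $\xi>x$. We claim that every fan $G$ satisfies

$$G\ge U\text{ on the side of }x\ \text{ and }\ G'(x)>\bar y(x)\quad\Longrightarrow\quad G(x)>\hat F_\xi(x).\tag{4.1}$$

By Lemma 3.2(a), $\hat F_\xi'(x)<\bar y(x)$. By (O), $G-\hat F_\xi$ is nondecreasing on the side of $x$, and it is strictly increasing near $x$. It is nonnegative at $z_\xi$. This proves (4.1) if $z_\xi<x$.

If $z_\xi\ge x$, we use $\hat F_\xi(z_\xi)=U(z_\xi)\le G(x-h)+\int_{x-h}^{z_\xi}(\bar y-w)$ and obtain

$$\hat F_\xi(x)-G(x)\le\int_{x-h}^x(\bar y-w-G')\,dv+\int_x^{z_\xi}(\bar y-w-\hat F_\xi')\,dv .$$

Comparing $G$ by (O) with a fan of age $\bar\tau(x)$ gives $\bar y(v)-G'(v)\le(1+\eta)\kappa_0(x-v)$ on $[x-h,x]$. Hence the first integral is at most $-\frac{1-\eta}2\kappa_0h^2$.

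At $v=x$, the second integrand is at most

$$\big((1+\eta)(2-3\eta)-1\big)\kappa_0h<(1-\eta)\kappa_0h ,$$

and it decreases at least at the rate $(1-\eta)\kappa_0$. Hence the second integral is less than $\frac{1-\eta}2\kappa_0h^2$. This proves (4.1).

*Step 2: Construction of the on/off state.* Choose a set $E\subset[a,b]\cap\{|x|>d/2\}$ that is a finite union of relatively open intervals and has measure $|E|<2\eta$. We require that it contains the compact set $A\setminus\bigcup_j\operatorname{int}I_j$, and also the point $a$ if $|a|\ge d$.

Choose $M>0$ such that $G''-\bar y'\le M$ on $|x|\ge d/2$ for $G=U^0$ and for all fans $G$. Put $w_0:=\min\omega/n$. Let $W$ be the minimum of $U^0$ and the following functions.

1. The fans $\hat F_\xi$ for all grids. If the jump of $U'$ at $z_\xi$ exceeds $n^{-2/3}$, we replace $\hat F_\xi$ by the two one-sided generators of $U$ at $z_\xi$.
2. Generators of $U$ that ensure $W\le U+w_0^2/(2M)$ on $E$.
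3. Generators of $U$ that ensure $W\le U+O(n^{-4/3})$ on $[a,b]$.
4. The right-sided generator $G_a$ of $U$ at $a$, if $|a|>d/2$.

By (O), we have $W\le\hat F_\xi$ on the side of $\xi$ also when $\hat F_\xi$ has been replaced.

There are only $O(n^{2/3})$ jumps exceeding $n^{-2/3}$ in $|x|\ge d$. The first group therefore has at most

$$n\,\frac{1+\eta}{2-3\eta}\int_a^b\frac{\kappa_+}{\omega}\,dx+O(n^{2/3})$$

members. By Lemma 2.3 on the components of $E$ and the Cauchy–Schwarz inequality, $C\sqrt\eta\,n+O(1)$ members suffice for the second group, with $C$ independent of $\eta$. By Proposition 2.1, $O(n^{2/3})$ members suffice for the third. Hence $W\in\mathcal U_n$ if $\eta$ has been fixed sufficiently small.

By Lemma 3.2(c), the retained grid fans are at least $U-O(n^{-4/3})$ on $[a,b]$. Thus $\|W-U\|=O(n^{-4/3})$, and Lemma 2.2 gives $J(W)=J(U)+o(1/n)$.

*Step 3: Feasibility.* Suppose that, for infinitely many $n$, we have $W'(x)>\bar y(x)$ at an interior point of differentiability $x=x_n$. Then $|x|>d$. Let $G$ be a function from the definition of $W$ with $G(x)=W(x)$, so that $G'(x)>\bar y(x)$. By Lemma 3.2(b), $G$ is not a grid fan from the other side. Therefore $G\ge U$ on the side of $x$.

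*Case 1: $x\in I_j$ for some $j$.* Here $W<U^0$, so $G$ is a fan. Now (4.1) gives $W(x)=G(x)>\hat F_\xi(x)\ge W(x)$, a contradiction.

*Case 2: $x\in E$.* Put $h_0:=w_0/M$. For $v\in[a,x]$ with $v\ge x-h_0$ we have $G'(v)>\bar y(v)-M(x-v)$. If $x-h_0\ge a$, this gives

$$G(x)-U(x)>\int_{x-h_0}^x\big(w_0-M(x-v)\big)\,dv=\frac{w_0^2}{2M},$$

which contradicts the choice of the second group. If $x-h_0<a$, then $G_a'(v)\le\bar y(v)-w_0+M(v-a)<G'(v)$ on $(a,x)$. Since $G(a)\ge U(a)=G_a(a)$, we obtain the contradiction $G(x)>G_a(x)\ge W(x)$.

*Case 3: Neither case occurs for infinitely many $n$.* The corresponding points $x_n$ have a cluster point $x_*\notin A\cup\{a\}$ with $|x_*|\ge d$. Since $W\to U^*$, property (S1) gives $\bar y(x_*)\le y^*(x_*-)$. This contradicts $x_*\notin A$.

Hence $W$ is feasible for large $n$, and $V_n(\bar y)\le J(W)$. □

### 4.2 Lower bound

Let $\sigma_n$ be feasible for $(P_n)$, and let $W_n=\min\{U^0,F_1,\dots,F_n\}$ be the corresponding function from Lemma 2.1. We consider a subsequence along which

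$$n\big(J(W_n)-V_\infty(\bar y)\big)\to L<\infty,\qquad W_n\to U^*,\qquad\frac1n\sum_{i=1}^n\delta_{\bar t-\sigma^i_{n,\rm on}}\rightharpoonup\lambda .\tag{4.2}$$

Then $U^*$ solves $(P_\infty)$. By (3.1), $m=0$ a.e. outside $A_0$.

The next lemma shows that the distance of $W_n'$ from the bound costs at least the price $m$, however it oscillates.

**Lemma 4.1.** *Let $K>0$ and $w_n:=\min\{K,\,n(\bar y-W_n')\}$. If $w_n\to w$ weak-$*$ in $L^\infty(a,b)$ along a further subsequence, then $L\ge\int_a^bw\,m\,dx$.*

*Proof.* Fix $0<\eta<1/4$ and take intervals $I_j=[\alpha_j,\beta_j]$ as in (3.3). We require them to be so short that $C_0\operatorname{osc}_{2I_j}y^*<\eta$, where $C_0$ is the constant that belongs to the midpoint. Discard those with $\int_{I_j}w=0$. In the others choose $\beta_j'$ with

$$\int_{\beta_j'}^{\beta_j}w=\eta\int_{I_j}w .$$

Let $w^\eta$ be the restriction of $w$ to $\bigcup_j[\alpha_j,\beta_j']$, extended by zero. Let $\zeta>0$ be smaller than all the numbers $\int_{\beta_j'}^{\beta_j}w$. Choose $\omega\in C^1$ with support in $\bigcup_j(\alpha_j,\beta_j')$ such that $0\le\omega\le K$ and $\|\omega-w^\eta\|_{L^1}<\zeta$.

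We will construct a relaxed state close to $W_n$ that satisfies the bound $\bar y-\omega/n$.

*Step 1: Reflection.* Define the Skorokhod regulator

$$D_n(x):=\max_{\alpha_j\le z\le x}\int_z^x\Big(W_n'-\bar y+\frac\omega n\Big)dv\quad\text{for }x\in I_j,$$

and put $D_n:=0$ elsewhere. The integrand is at most $(\omega-w_n)/n$, and the primitives of $w_n$ converge uniformly. Hence

$$0\le D_n\le(\zeta+o(1))/n .$$

Moreover, $D_n(\beta_j)=0$ for large $n$. Indeed, for $z\ge\beta_j'$ the integrand is nonpositive on $[z,\beta_j]$. For $z<\beta_j'$, the integral over $[z,\beta_j]$ is at most $\frac1n(\zeta-\int_{\beta_j'}^{\beta_j}w+o(1))<0$.

Thus $R:=W_n-D_n$ is Lipschitz on $[a,b]$. It satisfies $R'\le\bar y-\omega/n$, with equality on $\{D_n>0\}$.

*Step 2: Realization by fans.* Let $(z,z')\subset I_j$ be a component of $\{D_n>0\}$, and let $x\in(z,z')$. Let $\tilde F_x$ be the fan with value $R(x)$ and slope $R'(x)$ at $x$. For short $I_j$ and large $n$ it exists and is close to $F_{x_0}$, where $x_0$ is the midpoint of $I_j$. By Lemma 3.2(a),

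$$\kappa_0/2\le(\tilde F_x-R)''\le2\kappa_0\quad\text{on }(z,z').\tag{4.3}$$

In particular, $\tilde F_x\ge R$ on $[z,z']$.

On $B$, the function $W_n$ is a minimum of fans. By (O), the set $\{W_n>\tilde F_x\}\cap B$ is therefore an interval. It contains $x$, but neither $z$ nor $z'$. Hence $\tilde F_x\ge R$ on all of $B$. At points outside $B$ where $\tilde F_x<W_n$, Lemma 3.2(b) gives $\tilde F_x'\le\bar y-\delta\le\bar y-\omega/n$.

Consequently, $\min\{R,\tilde F_x\}-\int_a^{\cdot}(\bar y-\omega/n)$ is nonincreasing on $[a,b]$. This property is preserved under infima. Since $\tilde F_x(x)=R(x)$, the function

$$\tilde W_n:=\min\Big\{W_n,\inf_{D_n(x)>0}\tilde F_x\Big\}=\min\Big\{R,\inf_{D_n(x)>0}\tilde F_x\Big\}$$

belongs to $\mathcal U_\infty$ and satisfies $\tilde W_n'\le\bar y-\omega/n$. By Lemma 3.2(b), it agrees with $W_n$ on $[a,b]\cap(-d_0,d_0)$.

*Step 3: Size of the modification.* We must control $\tilde F_x$ also on the other side of the device. Let $v$ maximize $W_n-\tilde F_x$ on $[z,z']$. The maximum is positive, so $v$ is an interior point. The numbers $\Delta_\pm$ from Lemma 3.2(c), taken with $U=W_n$ and $F=\tilde F_x$, are therefore nonnegative.

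From $W_n-\tilde F_x=D_n-(\tilde F_x-R)$ and (4.3) we get

$$0<(W_n-\tilde F_x)(v)\le\|D_n\|,\qquad \tfrac{\kappa_0}4(x-v)^2\le\|D_n\| .$$

Feasibility of $W_n$ and (4.3) give

$$\Delta_-\le\bar y(v)-\tilde F_x'(v)\le K/n+2\kappa_0(x-v)_+ .$$

If $v<x$, then (2.1) and the convexity of $\tilde F_x$ yield

$$0<(W_n-\tilde F_x)(x)\le\|D_n\|-\Delta_+(x-v)+C(x-v)^2 .$$

Hence $\Delta_+(x-v)_+\le C'\|D_n\|$. Here and below, $C'$ may depend on the intervals $I_j$, but not on $\zeta$ or $n$.

Finally, $\Delta_+$ is at most the jump of $W_n'$ at $v$. By (S1) and the choice of $I_j$, we have $C_0\Delta_+\le\eta$ for large $n$. Lemma 3.2(c) now gives

$$0\le W_n-\tilde W_n\le K\eta/n+C'\|D_n\| .$$

*Step 4: Conclusion.* Apply Lemma 2.2 with $r=d_0$. With $C$ independent of $\eta$ and $\zeta$, we obtain

$$V_\infty(\bar y-\omega/n)\le J(\tilde W_n)\le J(W_n)+C\big(K\eta+C'\zeta+o(1)\big)/n .$$

By (R1), $L\ge\int\omega\,m\,dx-C(K\eta+C'\zeta)$. Let first $\zeta\to0$ and then $\eta\to0$. Since $0\le w^\eta\le w\le K$ and $w^\eta\to w$ in $L^1(A)$, the assertion follows. □

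**Proposition 4.2.** *In the situation (4.2) there is a nonnegative $\rho\in L^1(A_0)$ such that the image of $\rho\,dx$ under $\bar\tau$ is at most $\lambda$, and*

$$L\ge\int_{A_0}\frac{\kappa\,m}{2\rho}\,dx,\tag{4.4}$$

*where $0/0:=0$.*

*Proof.* Let $\tau_i$ be the age of $F_i$. On each of the two sides, the set where $F_i=\min_lF_l$ is empty or a compact interval, by (O). If it is nonempty, let $z_i^\pm$ be its right endpoint. Passing to a subsequence, we may assume that

$$\pi_n^\pm:=\frac1n\sum_i\delta_{(z_i^\pm,\tau_i)}\rightharpoonup\pi^\pm .$$

The second marginals of $\pi^+$ and $\pi^-$ are each at most $\lambda$. Let $\varrho_n$ and $\varrho$ be the sums of the first marginals of $\pi_n^\pm$ and $\pi^\pm$, respectively. Let $\rho$ be the density of the absolutely continuous part of $\varrho$.

Let $(x,\tau)\in\operatorname{supp}\pi^\pm$ with $x\in A_0$. Near $x$ we have $W_n<U^0$. Hence $\tau$ is the limit of the ages of fans that touch $W_n$ from above at points tending to $x$. A limit of these fans touches $U^*$ at $x$. It has slope $\bar y(x)$ there, so $\tau=\bar\tau(x)$.

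It follows that $\varrho(E)\le\lambda(\bar\tau(E))$ for Borel sets $E\subset A_0$ on one side. Since $\bar\tau$ is injective on $A_0$, this holds for all Borel sets $E\subset A_0$. This proves the first assertion.

Now fix $K$, and let $w_n$ and $w$ be as in Lemma 4.1. Let $I$ be a short interval with midpoint $x_0\in A_0$. Cut $I$ at the points $z_i^\pm$ and at an equidistant grid of mesh size $K/(n\kappa_0)$. The number of pieces is

$$N_n\le n\varrho_n(I)+n\kappa_0|I|/K+2 .$$

On each piece $[\alpha,\beta]$, the function $W_n$ is a single fan, whose slope at $\beta$ is at most $\bar y(\beta)$. Compare it by (O) with a fan of age $\bar\tau(\beta)$. By Lemma 3.2(a) and the choice of the grid,

$$w_n(v)\ge(1-\eta)\,n\kappa_0(\beta-v)\quad\text{on }(\alpha,\beta).$$

Summation and the Cauchy–Schwarz inequality give $\int_Iw_n\ge(1-\eta)n\kappa_0|I|^2/(2N_n)$. In the limit,

$$\frac1{|I|}\int_Iw\,dx\ge\frac{(1-\eta)\kappa_0}{2\big(\varrho(I)/|I|+\kappa_0/K\big)} .$$

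Shrinking $I$ and letting $\eta\to0$, we obtain $w\ge\kappa/(2(\rho+\kappa/K))$ a.e. on $A_0$. Lemma 4.1 and monotone convergence as $K\to\infty$ prove (4.4). □

### 4.3 Proof of Theorem 1.1

Proposition 4.1, condition (R1) and a rescaling of $\omega$ show that $V_n(\bar y)$ is finite for large $n$, and that

$$\limsup_{n\to\infty}n\big(V_n(\bar y)-V_\infty(\bar y)\big)\le\frac12\int\omega\,d\mu\int_a^b\frac{\kappa_+}\omega\,dx\tag{4.5}$$

for every positive $\omega\in C^1([a,b])$. By approximation in $L^1(\mu+dx)$, this extends to Borel functions $\omega$ with values in $[1/k,k]$, for any $k$.

Take $\omega=\sqrt{\kappa_+/m}$ where $m>0$, and $\omega=\infty$ where $m=0$. Set it equal to zero on a Lebesgue null set that carries the singular part of $\mu$, and truncate it to $[1/k,k]$. Both integrals in (4.5) are then at most $Z+O(1/k)$. Hence the upper limit is at most $Z^2/2$.

Next, let $\sigma_n$ be feasible with cost $V_n(\bar y)+o(1/n)$. Every subsequence has a further subsequence that satisfies (4.2) with $L\le Z^2/2$. Proposition 4.2 gives $\int_{A_0}\rho\,dx\le1$. Therefore

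$$Z^2=\Big(\int_{A_0}\sqrt{\kappa m}\,dx\Big)^2\le\int_{A_0}\frac{\kappa m}\rho\,dx\int_{A_0}\rho\,dx\le2L\le Z^2 .$$

This proves (a).

If $Z>0$, equality throughout forces $\int_{A_0}\rho\,dx=1$ and $\rho=\sqrt{\kappa m}/Z$ a.e. on $A_0$. The image of $\rho\,dx$ under $\bar\tau$ is then a probability measure below $\lambda$, so it equals $\lambda$. This limit does not depend on the subsequence, which proves (b). □

## 5 Examples

In both examples $u_I=1_{(0,\infty)}$, so that $U^0=\Phi(\bar t,\cdot)$. If $y$ is read as a traffic density, a queue waits at the device and drives off to the left.

**Example 5.1** (A density bound behind the device). Let $a<b<0$, and let $\psi_y(p,y_d(x))<0$ for $p\in[0,\theta]$. Consider the open set of bounds with $0<\bar y<\theta$, $\kappa>0$ and $\bar\tau<\bar t$ on $[a,b]$, where the formulas for $\kappa$ and $\bar\tau$ are also used at the endpoints. By (3.2), $\bar\tau$ is decreasing. Put

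$$H(x):=\Phi(\bar\tau(a),a)+\int_a^x\bar y\,dv .$$

The function $q(x)+\Phi(\bar\tau(x),\cdot)$ that is tangent to $H$ at $x$ lies above $H$ on $[a,b]$, because $\bar\tau$ is decreasing. It is a fan, because $q(a)=0$ and $q'=-\Phi_\tau\bar\tau'\ge0$. Moreover, $H\le\Phi(\bar\tau(a),\cdot)\le U^0$.

Hence $H\in\mathcal U_\infty$ and $V_\infty(\bar y)=J(\bar y)$ on this open set. Since $\bar y<y^0$ and $x^\dagger>0$, all these bounds are regular. Their multiplier is $\mu=-\psi_y(\bar y,y_d)\,dx$, and $Z>0$.

In particular, let $f(y)=y(y-1)$, $\psi=-y$, $\bar y\equiv\alpha\in(0,\frac12)$ and $\bar t>|a|/(1-2\alpha)$. Then $m=1$ and $\kappa=(1-2\alpha)/(2|x|)$, so

$$V_n-V_\infty\sim\frac{(1-2\alpha)\big(\sqrt{|a|}-\sqrt{|b|}\big)^2}{n}.$$

The limit density of the optimal on-switching times is proportional to $(\bar t-t)^{-1/2}$ on the interval $|b|\le(1-2\alpha)(\bar t-t)\le|a|$.

Equidistant on-switching times are worse. For them, $\lambda$ is a point mass or is uniform on an interval. If $L<\infty$, then (4.4) forces the support of $\lambda$ to contain $\bar\tau([a,b])$. Since $\bar\tau$ is affine, this gives $\rho\le1/(b-a)$, and hence

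$$L\ge\tfrac14(1-2\alpha)(b-a)\log(a/b).$$

The ratio of this lower bound to the optimal constant tends to infinity as $b\uparrow0$.

**Example 5.2** (An exceptional bound). Let $f(y)=y(y-1)$, $[a,b]=[-2,2]$ and $\bar t>4$. Choose $\bar y\in C^1$ with $\bar y(0)>1$ and

- $\bar y=\frac14$ on $[-2,-1]$ and $\bar y\ge\frac14$ on $[-1,0]$,
- $\bar y\ge\frac34$ on $[0,1]$ and $\bar y=\frac34$ on $[1,2]$.

The minimum of the fans $\frac3{16}(\bar t-\tau)+\Phi(\tau,\cdot)$ over $\tau\in[0,\bar t]$ has slope $\frac14$ on $[-2,0)$ and $\frac34$ on $(0,2]$. Thus $V_\infty(\bar y)<\infty$.

Since $\Phi(\tau,x)-x/2$ is even in $x$, every terminal state satisfies $y(-x)=1-y(x)$. Feasibility therefore forces $y=\frac14$ on $[-2,-1]$, which no minimum of finitely many fans achieves. Hence $V_n(\bar y)=\infty$ for all $n$, and the regularity hypothesis in Theorem 1.1 cannot be omitted.
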